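\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\IBS}{\operatorname{IBS}}
\newcommand{\BS}{\operatorname{BS}}
\newcommand{\E}{\mathbb E}
\setlist[enumerate]{label=(\roman*)}

\title{A Short Proof of the Sharp Bounds on Survival Prediction Performance under Dependent Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under arbitrary dependence between event and censoring times, the integrated Brier score (IBS) of a survival prediction model is only partially identified.
Komiyama and Matsuda (2026a) found the sharp bounds for one model and for the difference between two models, and the sharp upper bound for the difference from the best competitor.
Their proof builds four families of nearly extremal distributions, passes to the limit, and fills in the intermediate values by mixing.
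We prove the same results, under the same assumptions, with one exact construction: each censored event is placed at the last time at which the individual's loss equals a prescribed level.
The intermediate value theorem supplies this time, so no approximation, mixture, or measurable selection theorem is needed.
A single identity then yields all the closed forms for one model.
The argument also determines exactly when the bounds for one or two models are attained.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The integrated Brier score (IBS) compares a predicted survival curve with an individual's actual survival status over a period of time (Gerds \& Schumacher, 2006; Graf et al., 1999).
That status is hidden once the individual is censored, and the data do not reveal how censoring is related to the event (Tsiatis, 1975).
Without an assumption on this relation, one can only ask which values of the IBS are consistent with the data.
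This is a question of partial identification (Manski, 2003), of the kind that Peterson (1976) studied for survival functions.

Komiyama and Matsuda (2026a), henceforth KM, answered it.
Their main result, stated in their Propositions 2.2, 2.3, and 2.5, gives sharp bounds for a single model, a pair of models, and the comparison with the best competitor.
The work lies in showing sharpness.
A censored individual's event time must be strictly later than the censoring time, so the best or worst event time may not exist.
KM therefore choose nearly optimal times, by perturbing explicit optimizers for one model and by searching an enumeration of the rationals for two.
They check that each choice is measurable, let the error tend to zero, and use mixtures to show that the identified set is an interval.

Other sharpness proofs follow the same plan of reaching the extremes first and mixing afterward.
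Recent examples are Honavar et al.\ (2026) for causal effects and Komiyama and Matsuda (2026b) for the concordance index.
The measurable choice of an optimizer can be delegated to general theorems on random sets or normal integrands (Beresteanu et al., 2012; Rockafellar \& Wets, 1998, Chapter 14).
On a compact interval it can also be made by hand, by taking the smallest maximizer, as in B\"ucker (2026, Appendix A.5).
In their usual forms, these tools require a closed feasible set.
Applied here, they would still have to be followed by a perturbation away from the censoring time, a limit, and a mixture.

In this paper, we aim directly at the values between the bounds.
For $0<\lambda<1$, we require every individual's loss to lie a fraction $\lambda$ of the way from its infimum to its supremum.
This is an equation for the event time.
Unlike the optimization problem, it always has an admissible solution, by the intermediate value theorem.
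Its last solution is measurable, and it gives an expected loss that lies exactly a fraction $\lambda$ of the way from the lower bound to the upper bound.

The ingredients of this construction are classical.
Interpolating between individual endpoints is the standard treatment of the mean of interval data (see Beresteanu \& Molinari, 2008; Manski, 2003).
Taking an extreme solution of an equation in order to obtain a measurable one is the device behind the implicit function lemma of Filippov (1962); see also McShane and Warfield (1967).
Our measurability check is the usual one for passage times of continuous processes.
We invoke no theorem from these works.

Our contribution is the resulting proof, which covers every part of the three propositions of KM.
The bounds themselves are theirs.
The proof has two steps: the construction just described, and one identity that gives the closed forms for a single model.
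It also yields a necessary and sufficient condition for attainment and a shorter formula for the width.

Section~\ref{sec:identification} states the results, Section~\ref{sec:inference} recalls their consequences for estimation, and Section~\ref{sec:conclusion} compares the two proofs.
The complete proof is in Appendix~\ref{app:proofs}.

\section{Partial identification of prediction performance}\label{sec:identification}

Section~\ref{subsec:framework} fixes the setting, which is that of KM, and describes the identified set for a general continuous loss.
Sections~\ref{subsec:single}--\ref{subsec:multiple} turn to one, two, and several models.

\subsection{Framework and evaluation targets}\label{subsec:framework}

Let $T\ge0$ and $C\ge0$ be the event and censoring times, and let the covariates $X$ take values in a measurable space $\mathcal X$.
Write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, and $a_-=\max\{-a,0\}$.
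The observation is $O=(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=\mathbf 1(T\le C)$, and its distribution is $P$.
Let $\mathcal Q(P)$ consist of all distributions $Q$ of $(T,C,X)$ under which $O$ has distribution $P$.
The identified set of a target $\theta$ is $\{\theta(Q):Q\in\mathcal Q(P)\}$, and the sharp bounds are its infimum and supremum.

Fix a horizon $0<\tau<\infty$.
A model is a fixed, jointly measurable function $\widehat S(t\mid x)\in[0,1]$ that is nonincreasing in $t$.
By Tonelli's theorem, its IBS is
\[
  \IBS(\tau;Q)
  =\frac1\tau\int_0^\tau\E_Q\bigl[\{\mathbf 1(T>t)-\widehat S(t\mid X)\}^2\bigr]\,dt
  =\frac1\tau\,\E_Q L(T\wedge\tau,X),
\]
where
\[
  L(r,x)=\int_0^r\{1-\widehat S(t\mid x)\}^2\,dt+\int_r^\tau\widehat S(t\mid x)^2\,dt .
\]
We call $f:[0,\tau]\times\mathcal X\to\mathbb R$ a \emph{continuous loss} if it is bounded, measurable, and continuous in its first argument.
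The function $L$ is a continuous loss because its integrands are bounded and jointly measurable.

Let $\mathcal E=\{Y<\tau,\ \Delta=0\}$ be the event of censoring before the horizon.
The observation confines $T\wedge\tau$ to the set
\[
  R(O)=
  \begin{cases}
    (Y,\tau]        & \text{on }\mathcal E,\\
    \{Y\wedge\tau\} & \text{off }\mathcal E.
  \end{cases}
\]
For a continuous loss $f$, put
\begin{equation}\label{eq:envelopes}
  \underline f(O)=\inf_{r\in R(O)}f(r,X),
  \qquad
  \overline f(O)=\sup_{r\in R(O)}f(r,X).
\end{equation}

\begin{lemma}\label{lem:level}
Let $f$ be a continuous loss and let $\theta(Q)=\E_Q f(T\wedge\tau,X)$.
The functions $\underline f$ and $\overline f$ are measurable and have the following properties.
\begin{enumerate}
  \item \emph{Outer set.}
  Every $Q\in\mathcal Q(P)$ satisfies $\E_P\underline f\le\theta(Q)\le\E_P\overline f$.
  \item \emph{Sharpness.}
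  For each $\lambda\in(0,1)$, some $Q_\lambda\in\mathcal Q(P)$ satisfies
  \[
    \theta(Q_\lambda)=(1-\lambda)\,\E_P\underline f+\lambda\,\E_P\overline f .
  \]
  Hence the identified set is an interval with closure $[\E_P\underline f,\E_P\overline f]$.
  \item \emph{Attainment.}
  An endpoint belongs to the identified set if and only if the corresponding infimum or supremum in~\eqref{eq:envelopes} is attained $P$-almost surely.
\end{enumerate}
\end{lemma}

\subsection{Single model}\label{subsec:single}

For one model, the bounds can be written in terms of the time at which the prediction falls to $1/2$.
On $\mathcal E$, let
\[
  r^*=\inf\{t\in[Y,\tau]:\widehat S(t\mid X)\le1/2\},
\]
with $r^*=\tau$ when there is no such $t$, and set
\begin{align*}
  \underline\ell(O)&=\tau^{-1}L(r^*,X),
  &\overline\ell(O)&=\tau^{-1}\max\{L(Y,X),L(\tau,X)\},\\
  A&=\int_Y^\tau\{2\widehat S(t\mid X)-1\}_+\,dt,
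  &B&=\int_Y^\tau\{1-2\widehat S(t\mid X)\}_+\,dt.
\end{align*}
Off $\mathcal E$, set $\underline\ell=\overline\ell=\tau^{-1}L(Y\wedge\tau,X)$ and $A=B=0$.
On $\mathcal E$, the quantity $\min\{A,B\}$ is the $g(Y,X)$ of KM.

KM compare these bounds with the ones obtained by treating each time separately.
Let
\[
  \underline b(t,O)=
  \begin{cases}
    \{1-\widehat S(t\mid X)\}^2, & Y>t,\\
    \widehat S(t\mid X)^2, & Y\le t,\ \Delta=1,\\
    \min\bigl\{\widehat S(t\mid X)^2,\{1-\widehat S(t\mid X)\}^2\bigr\}, & Y\le t,\ \Delta=0,
  \end{cases}
\]
and define $\overline b$ with the maximum in place of the minimum.
The pointwise bounds are $\underline{\BS}(t;P)=\E_P\,\underline b(t,O)$ and $\overline{\BS}(t;P)=\E_P\,\overline b(t,O)$.
We need only these definitions, and no result about a fixed time.

\begin{proposition}[KM, Proposition 2.2]\label{prop:single}
The quantities $\underline{\IBS}(\tau;P)=\E_P\,\underline\ell$ and $\overline{\IBS}(\tau;P)=\E_P\,\overline\ell$ have the following properties.
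\begin{enumerate}
  \item \emph{Outer set.}
  Every $Q\in\mathcal Q(P)$ satisfies $\underline{\IBS}(\tau;P)\le\IBS(\tau;Q)\le\overline{\IBS}(\tau;P)$.
  \item \emph{Sharpness.}
  The identified set of the IBS has closure $[\underline{\IBS}(\tau;P),\overline{\IBS}(\tau;P)]$.
  Either endpoint can fail to be attained.
  \item \emph{Width.}
  This interval has length
  \[
    \frac1\tau\,\E_P\Bigl[\mathbf 1_{\mathcal E}\bigl\{\max\{L(Y,X),L(\tau,X)\}-L(r^*,X)\bigr\}\Bigr]
    =\frac1\tau\,\E_P\max\{A,B\}.
  \]
  \item \emph{Comparison with the pointwise bounds.}
  We have
  \[
    \frac1\tau\int_0^\tau\underline{\BS}(t;P)\,dt
    =\underline{\IBS}(\tau;P)
    \le\overline{\IBS}(\tau;P)
    \le\frac1\tau\int_0^\tau\overline{\BS}(t;P)\,dt .
  \]
  The gap in the last inequality is $\tau^{-1}\E_P\min\{A,B\}$, which is positive exactly when $P(\min\{A,B\}>0)>0$.
\end{enumerate}
\end{proposition}

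The second expression in part (iii) is an addition to the statement of KM.
Together with part (iv), it shows that integrating the pointwise bounds at most doubles the width.

\subsection{Comparison of two models}\label{subsec:two}

For models $j$ and $k$, indicated by subscripts, the target is $\IBS_{jk}=\IBS_j-\IBS_k$.
Let $D_{jk}=L_j-L_k$, and define
\[
  \underline d_{jk}(O)=\frac1\tau\inf_{r\in R(O)}D_{jk}(r,X),
  \qquad
  \overline d_{jk}(O)=\frac1\tau\sup_{r\in R(O)}D_{jk}(r,X).
\]
The two predicted curves may cross any number of times.
This requires no further argument, because Lemma~\ref{lem:level} does not depend on the shape of the loss.

\begin{proposition}[KM, Proposition 2.3]\label{prop:pair}
The quantities $\underline{\IBS}_{jk}(\tau;P)=\E_P\,\underline d_{jk}$ and $\overline{\IBS}_{jk}(\tau;P)=\E_P\,\overline d_{jk}$ have the following properties.
\begin{enumerate}
  \item \emph{Outer set.}
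  Every $Q\in\mathcal Q(P)$ satisfies $\underline{\IBS}_{jk}(\tau;P)\le\IBS_{jk}(\tau;Q)\le\overline{\IBS}_{jk}(\tau;P)$.
  \item \emph{Sharpness.}
  The identified set of the difference has closure $[\underline{\IBS}_{jk}(\tau;P),\overline{\IBS}_{jk}(\tau;P)]$.
  Either endpoint can fail to be attained.
  \item \emph{Width.}
  This interval has length
  \[
    \frac1\tau\,\E_P\Bigl[\mathbf 1_{\mathcal E}\Bigl\{\sup_{r\in(Y,\tau]}D_{jk}(r,X)-\inf_{r\in(Y,\tau]}D_{jk}(r,X)\Bigr\}\Bigr].
  \]
  \item \emph{Comparison with the separate bounds.}
  With all terms evaluated at $(\tau;P)$,
  \[
    \underline{\IBS}_j-\overline{\IBS}_k
    \le\underline{\IBS}_{jk}
    \le\overline{\IBS}_{jk}
    \le\overline{\IBS}_j-\underline{\IBS}_k .
  \]
\end{enumerate}
\end{proposition}

\subsection{Comparison of multiple models}\label{subsec:multiple}

Among finitely many models, model $j$ is compared with its best competitor through $M_j(\tau;Q)=\max_{k\ne j}\IBS_{jk}(\tau;Q)$.

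\begin{proposition}[KM, Proposition 2.5]\label{prop:best}
The sharp upper bound on $M_j(\tau;Q)$ is
\[
  \overline M_j(\tau;P)=\max_{k\ne j}\overline{\IBS}_{jk}(\tau;P).
\]
\end{proposition}

\section{Estimation and inference}\label{sec:inference}

The limit theorems in Section 3.2 of KM need only that the individual contributions are bounded and measurable, which our proof also establishes.
We recall their short derivation and claim no simplification of it.

Collect all the $\underline\ell_j$, $\overline\ell_j$, $\underline d_{jk}$, and $\overline d_{jk}$ in a vector $W(O)$.
Its mean $\mu$ is the vector of sharp bounds.
With the models held fixed, let $\widehat\mu$ be the average of $W$ over $n$ independent draws from $P$.
By the strong law of large numbers, $\widehat\mu$ and the sample covariance matrix converge almost surely to $\mu$ and $\Sigma=\operatorname{Var}_P W$.
By the central limit theorem, $\sqrt n(\widehat\mu-\mu)$ converges in distribution to $G\sim N(0,\Sigma)$, where $\Sigma$ may be singular.

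Write $\widehat\mu_{jk}$ and $G_{jk}$ for the coordinates that belong to $\overline d_{jk}$, and let $\mathcal K_j^*$ be the set of maximizing $k$ in Proposition~\ref{prop:best}.
Almost surely, $\max_{k\ne j}\widehat\mu_{jk}$ converges to $\overline M_j(\tau;P)$ and is attained within $\mathcal K_j^*$ for all large $n$.
The continuous mapping theorem then gives
\[
  \sqrt n\Bigl\{\max_{k\ne j}\widehat\mu_{jk}-\overline M_j(\tau;P)\Bigr\}
  \xrightarrow{d}\max_{k\in\mathcal K_j^*}G_{jk}.
\]

\section{Conclusion}\label{sec:conclusion}

The sharp bounds of KM follow from the last solution~\eqref{eq:last} of a level equation and from the identity~\eqref{eq:identity}.
Table~\ref{tab:comparison} shows which steps of the original proof these two formulas replace.
Most of those steps serve to approach endpoints that may be unattainable.
They disappear here because the values between the endpoints are always attainable and already determine the bounds.

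\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of Propositions~\ref{prop:single} and~\ref{prop:pair}.}
\label{tab:comparison}
\begin{tabular}{@{}p{3.7cm}p{6.4cm}p{4.6cm}@{}}
\toprule
Task & KM, Appendix A & This paper\\
\midrule
Compatible distributions & Four $\varepsilon$-optimal families, then $\varepsilon\to0$ & One exact formula\\
Intermediate values & Mixtures & The same formula\\
Measurable event times & Separate arguments for $r^*$ and for the first nearly optimal rational & One equality of events\\
Regularity of the loss & Lipschitz bound and convexity & Continuity\\
Closed forms & Separate derivations of the minimum, the maximum, and the gap & One identity\\
Attainment & Counterexamples & Exact criterion\\
\bottomrule
\end{tabular}
\end{table}

The method relies on the target being the mean of a loss that is continuous in one individual's event time.
It therefore does not apply as it stands to the concordance index, which involves pairs of individuals and a discontinuous comparison of their event times.

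\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Beresteanu, A., Molchanov, I., \& Molinari, F. (2012). Partial identification using random set theory. \emph{Journal of Econometrics, 166}, 17--32.

Beresteanu, A., \& Molinari, F. (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica, 76}, 763--814.

B\"ucker, M. (2026). \emph{Sharp bounds for a mean under bounded response-probability ratios}. arXiv:2612.08073.

Filippov, A. F. (1962). On certain questions in the theory of optimal control. \emph{Journal of the Society for Industrial and Applied Mathematics, Series A: Control, 1}, 76--84.

Gerds, T. A., \& Schumacher, M. (2006). Consistent estimation of the expected Brier score in general survival models with right-censored event times. \emph{Biometrical Journal, 48}, 1029--1040.

Graf, E., Schmoor, C., Sauerbrei, W., \& Schumacher, M. (1999). Assessment and comparison of prognostic classification schemes for survival data. \emph{Statistics in Medicine, 18}, 2529--2545.

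Honavar, V. G., Zhang, N., \& Liu, Z. (2026). \emph{Bounding causal effects under minimal assumptions: A tutorial}. arXiv:2612.23766.

Komiyama, Y., \& Matsuda, Y. (2026a). \emph{Partial identification of survival prediction performance under dependent right censoring}. arXiv:2610.32488.

Komiyama, Y., \& Matsuda, Y. (2026b). \emph{Partial identification of the concordance index under dependent right censoring}. arXiv:2612.19909.

Manski, C. F. (2003). \emph{Partial identification of probability distributions}. Springer.

McShane, E. J., \& Warfield, R. B. (1967). On Filippov's implicit functions lemma. \emph{Proceedings of the American Mathematical Society, 18}, 41--47.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. \emph{Proceedings of the National Academy of Sciences, 73}, 11--13.

Rockafellar, R. T., \& Wets, R. J.-B. (1998). \emph{Variational analysis}. Springer.

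Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences, 72}, 20--22.

\endgroup

\appendix
\section{Proofs for Section~\ref{sec:identification}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
For $s\in(0,\tau]$, put
\[
  T_s=Y+(1-\Delta)s,
  \qquad
  Z(s)=f(T_s\wedge\tau,X).
\]
As $s$ varies, $T_s\wedge\tau$ runs over $R(O)$, so $\underline f=\inf_s Z(s)$ and $\overline f=\sup_s Z(s)$.
Since $Z(s)$ is continuous in $s$, these extrema can be taken over the rational multiples of $\tau$.
They are therefore measurable functions of $O$.

\emph{Part (i).}
Since $T\wedge\tau\in R(O)$,
\begin{equation}\label{eq:sandwich}
  \underline f(O)\le f(T\wedge\tau,X)\le\overline f(O).
\end{equation}
Take expectations under $Q$, under which $O$ has distribution $P$.

\emph{Part (ii).}
Let $O$ have distribution $P$.
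For $\lambda\in[0,1]$, define
\begin{equation}\label{eq:last}
  v=(1-\lambda)\underline f+\lambda\overline f,
  \qquad
  \sigma=\sup\{s\in(0,\tau]:Z(s)=v\},
\end{equation}
with $\sup\emptyset=0$.
By continuity, $Z(\sigma)=v$ whenever $\sigma>0$, and
\[
  \{\sigma\ge c\}=\Bigl\{\min_{s\in[c,\tau]}|Z(s)-v|=0\Bigr\},
  \qquad 0<c\le\tau .
\]
The minimum is again an infimum over rational multiples of $\tau$, so $\sigma$ is measurable.

Suppose that $\sigma>0$ almost surely, and take $T=T_\sigma$ and $C=Y$.
Then $T=C$ when $\Delta=1$ and $T>C$ when $\Delta=0$, so $(T,C,X)$ produces the observation $O$.
Its loss is $Z(\sigma)=v$.
Its distribution $Q_\lambda$ thus lies in $\mathcal Q(P)$ and satisfies $\theta(Q_\lambda)=\E_P v$.

For $0<\lambda<1$, we always have $\sigma>0$.
Indeed, by the intermediate value theorem, the range of $Z$ is a nonempty interval with endpoints $\underline f$ and $\overline f$, possibly a single point, so it contains $v$.

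\emph{Part (iii).}
For $\lambda=0$ or $1$, the condition $\sigma>0$ says precisely that the corresponding extremum in~\eqref{eq:envelopes} is attained.
If it holds almost surely, then $Q_\lambda$ attains the endpoint.
Conversely, if $Q\in\mathcal Q(P)$ attains the endpoint, then the corresponding inequality in~\eqref{eq:sandwich} is an equality $Q$-almost surely, and hence $P(\sigma>0)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $\underline J=\int_0^\tau\underline b(t,O)\,dt$ and $\overline J=\int_0^\tau\overline b(t,O)\,dt$, and define $\underline L$ and $\overline L$ by~\eqref{eq:envelopes}.
We claim that
\begin{equation}\label{eq:closed}
  \underline L=\tau\underline\ell=\underline J,
  \qquad
  \overline L=\tau\overline\ell=\underline J+\max\{A,B\},
  \qquad
  \overline J=\underline J+A+B .
\end{equation}
Off $\mathcal E$, all these expressions equal $L(Y\wedge\tau,X)$.

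On $\mathcal E$, put $h(t)=1-2\widehat S(t\mid X)$.
The squared errors $(1-\widehat S)^2$ and $\widehat S^2$ differ by $h$, so they exceed their minimum by $h_+$ and $h_-$, respectively.
Integrating gives $\overline J-\underline J=\int_Y^\tau|h|\,dt=A+B$ and
\begin{equation}\label{eq:identity}
  L(r,X)=\underline J+\int_Y^r h_+\,dt+\int_r^\tau h_-\,dt,
  \qquad Y\le r\le\tau .
\end{equation}
Because $\widehat S$ is nonincreasing, $h<0$ on $[Y,r^*)$ and $h\ge0$ on $(r^*,\tau]$.
The first integral in~\eqref{eq:identity} therefore vanishes for $r\le r^*$, and the second vanishes for $r\ge r^*$.
So $L(r,X)-\underline J$ falls monotonically from $A$ to $0$ on $[Y,r^*]$ and rises monotonically from $0$ to $B$ on $[r^*,\tau]$.
By continuity, omitting $r=Y$ changes neither the infimum nor the supremum.
This proves~\eqref{eq:closed}.

Parts (i) and (ii), apart from nonattainment, are now Lemma~\ref{lem:level} for $f=L/\tau$.
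Parts (iii) and (iv) follow by taking expectations in~\eqref{eq:closed}.
Here we use $A+B-\max\{A,B\}=\min\{A,B\}\ge0$ and the fact that $\E_P\underline J$ and $\E_P\overline J$ are the integrals of the pointwise bounds, by Tonelli's theorem.

For nonattainment, let $P(Y=0,\Delta=0)=1$, so that $R(O)=(0,\tau]$, and take the constant models used by KM.
The model $\widehat S\equiv0$ has loss $r$, which has no minimum on this set.
The model $\widehat S\equiv1$ has loss $\tau-r$, which has no maximum there.
Lemma~\ref{lem:level}(iii) applies to both.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Parts (i) and (ii) are Lemma~\ref{lem:level} for $f=D_{jk}/\tau$.
For nonattainment, the preceding example gives the differences $2r-\tau$ and $\tau-2r$, which have, respectively, no minimum and no maximum on $(0,\tau]$.
Part (iii) holds because $R(O)$ is a single point off $\mathcal E$.
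For part (iv), every $r\in R(O)$ satisfies
\[
  \underline L_j-\overline L_k\le D_{jk}(r,X)\le\overline L_j-\underline L_k .
\]
Take the infimum and supremum over $r$, divide by $\tau$, and take expectations using~\eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
As in KM, exchange the supremum over $Q$ with the maximum over $k$, and apply Proposition~\ref{prop:pair}(ii).
\end{proof}

\end{document}
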